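# ℓ_q versus ℓ_1 Minimization for Polynomial Chaos Expansions with Random Coefficients: A Polynomial Gap in Either Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask for which sparse polynomial chaos expansions global $\ell_q$ minimization, $0<q<1$, needs fewer samples than $\ell_1$ minimization, and for which it needs more. The dimension is fixed, the basis is Legendre, and the nodes are uniformly distributed. The coefficients on a total degree set of size $s$ are independent copies of a random variable $X$, and the others vanish. The approximation space has dimension at least $s^2$ and at most a fixed power of $s$. For $0<q\le1$, the answer is given by the sign of
$$\gamma_q(X)=\inf_{t\ne0}|t|^{-q}\,\mathbb E\big[|X+t|^q-|X|^q\big].$$
Up to logarithmic factors, the number of samples needed is $s$ if $\gamma_q(X)>0$ and $X\not\equiv0$, and $s^2$ if $\gamma_q(X)<0$. Consequently, for every $q<1$, each of the two methods beats the other by a factor $s^{1-o(1)}$ for a suitable law of $X$. For symmetric Beta inputs and correspondingly larger spaces, the gap can be an arbitrarily large power of $s$.

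**AMS subject classifications:** 65D05, 42C05, 41A10

**Key words:** Polynomial chaos expansions, stochastic collocation, $\ell_q$ minimization, sample complexity.

## 1. Introduction

A polynomial chaos expansion (PCE) represents the output of a model in polynomials that are orthogonal for the distribution of its inputs [18]. When model evaluations are expensive, the coefficients are often computed from an underdetermined collocation system by $\ell_1$ minimization [6, 12].

Guo, Liu and Yan [9] studied $\ell_q$ minimization, $0<q<1$, for Legendre expansions sampled at uniformly distributed nodes. It outperformed $\ell_1$ minimization in all their experiments, although their restricted isometry estimates show no advantage. Their manufactured test polynomials have Gaussian nonzero coefficients. This suggests a question: *how does the comparison depend on the law of the coefficients, and how large can the difference be?*

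Earlier results do not settle this. If $\ell_1$ minimization recovers all $s$-sparse vectors, so does $\ell_q$ minimization [8]. For Gaussian matrices, a small $q$ reduces the logarithmic term in the number of measurements [4]. The closest work is by Wang, Xu and Tang [16], who showed that the order can reverse for a fixed support and sign pattern. For nearly square Gaussian matrices, the recoverable fraction of nonzero entries is then $1$ for $q=1$ and $2/3$ for $q<1$. With Gaussian matrices, however, the sample complexities of the two methods differ by at most a logarithmic factor.

For Legendre expansions in fixed dimension, nearly linearly many samples suffice if the nodes follow the Chebyshev distribution [12]. For uniform nodes, Tran and Webster [15] proved that $s^2$ samples suffice, up to logarithms. A quadratic rate also governs stable polynomial approximation from equispaced points, and the analogous rates for Jacobi distributions are known [1].

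The main contribution of this paper is a criterion that decides between the linear and the quadratic rate for each $q\in(0,1]$. As an illustration, fix the dimension and $0<q<1/3$. Let each coefficient in a total degree set of size $s$ be nonzero with probability $3/4$, independently, and let the approximation space be as in the abstract. With $g$ standard normal, the numbers of uniform samples needed are as follows, up to logarithmic factors.

| Law of the nonzero coefficients | $\ell_1$ minimization | $\ell_q$ minimization |
|---|---|---|
| $g$ | $s$ | $s$ |
| $\lvert g\rvert$ | $s^2$ | $s$ |
| $\operatorname{sign}g$ | $s$ | $s^2$ |

The reason is that uniform nodes leave a small corner of the cube empty. A polynomial concentrated there is invisible in the data, and its coefficients can be nearly constant on a large block of indices. The decoder must therefore choose a common shift of those coefficients using its objective alone. For $q=1$ it moves their median to zero, and for small $q$ it behaves more like an estimator of the mode. The harder part of the analysis shows that, if every constant shift is unfavorable, then so is every vector in the null space.

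That part is related in spirit to Logan's phenomenon [5] and to dense error correction [17]. Its proof adapts Maurey's empirical method and the level set arguments of [2, 10, 13], applying them to the randomness of the coefficients. To our knowledge, the criterion and the polynomial separations are new.

Section 2 sets up the problem. Section 3 states the results, Section 4 evaluates the criterion in examples, and Section 5 concludes. The three theorems are proved in the appendices.

## 2. Problem setup

### 2.1. Polynomial chaos expansion

Fix $d\ge1$ and $\alpha\ge0$. Let $\boldsymbol z=(z^1,\dots,z^d)$ have independent components with density proportional to $(1-x^2)^\alpha$ on $[-1,1]$. We write $\rho$ for the law of $\boldsymbol z$, and also for that of one component. Let $\phi_n$ be the univariate orthonormal polynomials with positive leading coefficients, and put $\Phi_{\boldsymbol n}(\boldsymbol z)=\prod_i\phi_{n_i}(z^i)$. The case $\alpha=0$ is the Legendre chaos of [9].

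We use the total degree index set
$$\Lambda_P^T=\{\boldsymbol n\in\mathbb N_0^d:\ n_1+\dots+n_d\le P\},\qquad N=\#\Lambda_P^T=\binom{P+d}{d}.$$
The nodes $\boldsymbol z_1,\dots,\boldsymbol z_M$ are drawn independently from $\rho$. The measurement matrix is $\mathbf A=(\Phi_{\boldsymbol n}(\boldsymbol z_j))\in\mathbb R^{M\times N}$. Coefficient vectors are extended by zero to $\mathbb N_0^d$ when convenient.

### 2.2. ℓ_1 and ℓ_q minimization

Let $0<q\le1$. Given $\mathbf f=\mathbf A\mathbf c$, we consider
$$\min\|\mathbf x\|_q\quad\text{subject to}\quad\mathbf A\mathbf x=\mathbf f.\tag{2.1}$$
We say that $\mathbf c$ is *recovered* if it is the unique global minimizer. For data $\mathbf f=\mathbf A\mathbf c+\mathbf e$ with $\|\mathbf e\|_2\le\varepsilon$, the de-noising version is
$$\min\|\mathbf x\|_q\quad\text{subject to}\quad\|\mathbf A\mathbf x-\mathbf f\|_2\le\varepsilon.\tag{2.2}$$

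### 2.3. Random coefficients

Throughout, $\mathbf c$ vanishes outside a set $S\subset\Lambda_P^T$ of size $s$. Its entries on $S$ are independent of one another and of the nodes, and they may be zero. The decoder does not know $S$. Put
$$\psi(x,t)=|x+t|^q-|x|^q.$$

**Definition 2.1 (Centering constant).** *For a real random variable $X$, let*
$$\gamma_q(X)=\inf_{t\neq0}\frac{\mathbb E\,\psi(X,t)}{|t|^q}.$$

Since $|\psi(x,t)|\le|t|^q$, no moment assumption is needed, and $\gamma_q(X)\in[-1,1]$. The constant does not change when $X$ is rescaled. For $q=1$, convexity reduces the infimum to the one-sided derivatives at $t=0$, so
$$\gamma_1(X)=1-2\max\{\mathbb P(X>0),\,\mathbb P(X<0)\}.\tag{2.3}$$

## 3. Main results

### 3.1. Auxiliary results

We use the triangle inequality for $\|\cdot\|_q^q$, the bound $\|\mathbf x\|_2\le\|\mathbf x\|_q$, and two cases of Hölder's inequality:
$$\|\mathbf x_E\|_q^q\le(\#E)^{1-q/2}\|\mathbf x\|_2^q,\qquad\|\mathbf x\|_1^{2-q}\le\|\mathbf x\|_q^q\,\|\mathbf x\|_2^{2-2q}.\tag{3.1}$$
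For $t\neq 0$, the function $\psi(\cdot,t)$ is monotone on each of the three intervals determined by $0$ and $-t$. Its extreme values are $\pm|t|^q$, and it has constant sign on each unbounded interval. Together with the triangle inequality, this gives
$$|\psi(x,t)-\psi(x,t')|\le|t-t'|^q,\qquad\operatorname{TV}\big(\psi(\cdot,t)\big)\le4|t|^q,\tag{3.2}$$
where TV denotes total variation on $\mathbb R$.

**Lemma 3.1** ([11, 14]). *There is a constant $C_\alpha$ such that*
$$\phi_n(x)^2\le C_\alpha(1-x^2)^{-\alpha-1/2},\qquad n\ge0,\quad|x|<1.\tag{3.3}$$
*Moreover, $x\phi_n=a_{n+1}\phi_{n+1}+a_n\phi_{n-1}$, where $a_0=0$ and*
$$a_n=\left(\frac{n(n+2\alpha)}{(2n+2\alpha)^2-1}\right)^{1/2},\qquad n\ge1.$$
*In particular, $2a_n\ge1-\alpha^2/n^2$ for $n\ge1$.*

The next lemma is [3, Theorem 1.1] with its accuracy parameter fixed at a small absolute constant.

**Lemma 3.2** ([3]). *There are absolute constants $C_0,c_0>0$ with the following property. Let $K\ge1$ and $k\ge2$. Let $Y_1,\dots,Y_M$ be independent copies of a random vector $Y\in\mathbb R^{N'}$ with $\|Y\|_\infty\le K$ and $\mathbb E\langle Y,\mathbf g\rangle^2\le\|\mathbf g\|_2^2$ for all $\mathbf g$. If*
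$$M\ge C_0K^2k\log(eN')\log^2(K^2k),$$
*then, with probability at least $1-2\exp(-c_0M/(K^2k))$,*
$$\mathbb E\langle Y,\mathbf g\rangle^2\le\frac1M\sum_{j=1}^M\langle Y_j,\mathbf g\rangle^2+\frac12\|\mathbf g\|_2^2\quad\text{whenever}\quad\|\mathbf g\|_1\le\sqrt k\,\|\mathbf g\|_2.$$

### 3.2. Recovery and failure of ℓ_q minimization

In the first theorem the set $S$ is arbitrary. The coefficients need not be identically distributed, so they may decay at any rate.

**Theorem 3.1 (Nearly linear recovery).** *Fix $d$, $\alpha$, $q\in(0,1]$ and $\gamma\in(0,1]$. There are $\kappa=\kappa(d,\alpha,q)$ and $s_0=s_0(d,\alpha,q,\gamma)$ with the following property. Suppose that $s\ge s_0$, that $\gamma_q(c_{\boldsymbol n})\ge\gamma$ for all $\boldsymbol n\in S$, and that*
$$M\ge s(\log s)^\kappa\log N.$$
*Then, with probability at least $1-1/s$, every $\mathbf h\in\mathbb R^N$ satisfies*
$$\|\mathbf c+\mathbf h\|_q^q-\|\mathbf c\|_q^q\ge\frac\gamma2\|\mathbf h\|_q^q-6s^{1-q/2}\left(\frac{\|\mathbf A\mathbf h\|_2}{\sqrt M}\right)^q.\tag{3.4}$$
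*On this event the following hold.*

- *Problem (2.1) recovers $\mathbf c$.*
- *For every $\mathbf e$ with $\|\mathbf e\|_2\le\varepsilon$, each solution $\hat{\mathbf c}$ of (2.2) satisfies*
$$\|\hat{\mathbf c}-\mathbf c\|_q\le2(12/\gamma)^{1/q}\,s^{1/q-1/2}\,\varepsilon/\sqrt M.$$

**Theorem 3.2 (Failure).** *Fix $d$, $\alpha$, $q\in(0,1]$ and a random variable $X$ with $\gamma_q(X)<0$. Let $S=\Lambda_L^T$, and let the entries of $\mathbf c$ on $S$ be independent copies of $X$. Suppose that $P\ge L\log^2L$ and*
$$M\le\frac{\min\{s^{2\alpha+2},N\}}{(\log s)^{(4\alpha+5)d}}.\tag{3.5}$$
*There is $c_1=c_1(d,q,X)>0$ such that, with probability tending to one as $L\to\infty$, every solution $\hat{\mathbf c}$ of (2.1) satisfies*
$$\|\hat{\mathbf c}-\mathbf c\|_2\ge c_1\sqrt s.$$
*The same holds for (2.2), simultaneously for all $\varepsilon\geq0$ and all $\|\mathbf e\|_2\le\varepsilon$.*

If $\mathbb EX^2<\infty$, then $\|\mathbf c\|_2$ is of order $\sqrt s$. The root-mean-square error in Theorem 3.2 is then at least a fixed fraction of the norm of the target function.

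The next theorem shows that (3.5) is sharp up to logarithms when $N$ is polynomial in $s$. For $\alpha=0$, a bound of this form follows from [15] and [8].

**Theorem 3.3 (Recovery of all sparse vectors).** *Fix $d$ and $\alpha$. There is $\kappa'=\kappa'(d,\alpha)$ such that the following holds for all sufficiently large $s\le N$. If*
$$M\ge\min\{s^{2\alpha+2}(\log s)^{\kappa'}\log N,\ N\},$$
*then, with probability at least $1-1/s$, problem (2.1) recovers every $s$-sparse vector for every $q\in(0,1]$.*

Theorems 3.1, 3.2 and 3.3 are proved in Appendices A, B and C.

### 3.3. The sample complexity

Let $S=\Lambda_L^T$, and let the entries on $S$ be independent copies of $X$. Denote by $M_q$ the least $M$ for which (2.1) recovers $\mathbf c$ with probability at least $1/2$. We write $M_q\approx m$ if, for large $L$, the ratio $M_q/m$ lies between two fixed powers of $\log s$.

**Corollary 3.1.** *Fix $d$, $\alpha$, $q\in(0,1]$, $B>1$ and $X$ with $\mathbb P(X\ne0)>0$. If $L\log^2L\le P\le L^B$, then*
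$$M_q\approx\begin{cases}s,&\gamma_q(X)>0,\\[2pt]\min\{s^{2\alpha+2},N\},&\gamma_q(X)<0.\end{cases}$$

*Proof.* Here $\log N=O(\log s)$. The second case follows from Theorems 3.2 and 3.3, and the upper bound in the first from Theorem 3.1.

For the remaining lower bound, suppose $M<\|\mathbf c\|_0$. Then some nonzero $\mathbf h\in\ker\mathbf A$ is supported in the support of $\mathbf c$. The function $t\mapsto\|\mathbf c+t\mathbf h\|_q^q$ is concave near zero, so $\mathbf c$ is not the unique minimizer. Finally, $\|\mathbf c\|_0/s\to\mathbb P(X\ne0)$ in probability. □

## 4. Examples

Let $g$ be standard normal. Independently, let $\xi$ equal $1$ with probability $p\in(0,1)$ and $0$ otherwise.

**Proposition 4.1.** *For $0<q\le1$ the following hold.*

1. $\gamma_q(\xi g)\ge1-p$.
2. $\gamma_q(\xi|g|)\ge1-p(1+q)$, *and* $\gamma_1(\xi|g|)=1-2p$.
3. $\gamma_q(\xi\operatorname{sign}g)=1-p(2-2^{q-1})$.

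*Proof.* For $Z$ independent of $\xi$, we have $\gamma_q(\xi Z)=1-p+p\,\gamma_q(Z)$.

(1) Since $\mathbb P(|g+t|\le y)\le\mathbb P(|g|\le y)$ for all $y$, we have $\gamma_q(g)\ge0$.

(2) The density of $|g|$ is decreasing, so its law is a mixture of uniform laws on intervals $[0,y]$. By scale invariance, it suffices to prove $\gamma_q(U)\ge-q$ for $U$ uniform on $[0,1]$. If $t>0$ or $t\le-1$, then $\mathbb E\psi(U,t)\ge0$. For $0<y<1$,
$$\frac{\mathbb E\psi(U,-y)}{y^q}=\frac{y^{q+1}+(1-y)^{q+1}-1}{(1+q)y^q}\ge\frac y{1+q}-y^{1-q}\ge-q.$$
The last step uses $y^{1-q}\le(1-q)y+q$ and $1-q\le1/(1+q)$. The value of $\gamma_1$ follows from (2.3).

(3) With $y=1/|t|$, the quotient defining $\gamma_q(\operatorname{sign}g)$ is
$$\tfrac12\big[(y+1)^q+|y-1|^q-2y^q\big].$$
Its derivative is negative on $(0,1)$. It is nonnegative on $(1,\infty)$, by convexity of $y^{q-1}$. The minimum is therefore $2^{q-1}-1$. □

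Combining this with Corollary 3.1 gives both separations.

**Corollary 4.1.** *Fix $d$, $\alpha$, $q\in(0,1)$ and $B\geq2\alpha+2$, and let $L^{2\alpha+2}\le P\le L^B$.*

- *If $X=\xi|g|$ and $\frac12<p<\frac1{1+q}$, then $M_q\approx s$ and $M_1\approx s^{2\alpha+2}$.*
- *If $X=\xi\operatorname{sign}g$ and $\frac1{2-2^{q-1}}<p<1$, then $M_1\approx s$ and $M_q\approx s^{2\alpha+2}$.*

The table in Section 1 is the case $\alpha=0$, $p=3/4$. For random signs with $p>2/3$, the exponent of the sample complexity jumps at exactly
$$q^*=1+\log_2(2-1/p).$$
It equals $2\alpha+2$ for $q<q^*$ and $1$ for $q>q^*$.

**Remark 4.1.** Theorem 3.1 also covers thin random supports. Suppose each index of $\Lambda_P^T$ is active independently with probability $p\le1/4$, and the active values are independent with arbitrary laws. First select $S$ with probability $4p$ per index, and then retain each selected index with probability $1/4$. Conditionally on $S$, every coefficient has $\gamma_q\ge3/4-1/4=1/2$. Hence, as $pN\to\infty$, a number of samples equal to the expected sparsity $pN$ times logarithmic factors suffices.

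**Remark 4.2.** The theorems concern global minimizers, whereas the computations in [9] use the reweighted iteration of [7]. The two can behave differently. In the example with random signs, start the iteration at the $\ell_1$ solution. If $\ell_1$ minimization recovers $\mathbf c$, the weights are constant on its support and larger elsewhere, so the iteration stays at $\mathbf c$. It then returns the correct answer even when the global $\ell_q$ minimizer is far from $\mathbf c$.

## 5. Conclusions

For independent, identically distributed coefficients on a total degree set in fixed dimension, the sign of $\gamma_q$ determines the sample complexity of $\ell_q$ minimization up to logarithms. Neither $\ell_q$ nor $\ell_1$ minimization dominates the other, and the wrong choice can cost a factor $s^{2\alpha+1-o(1)}$.

The results are asymptotic. The logarithmic powers in our proofs are large and depend on $d$, so they do not predict performance at small sizes or in the regime $d\ge P$. We have also not treated the borderline case $\gamma_q(X)=0$.

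## Appendix A: Proof of Theorem 3.1

In this appendix $n,m$ denote multi-indices. Constants $C$ depend only on $d,\alpha,q,\gamma$, and $s$ is large in terms of these parameters. Put
$$\eta=\frac\gamma{34},\qquad a=\big\lceil(\log s)^{24/q}\big\rceil,\qquad b=\Big\lceil\frac2q\log_2s\Big\rceil,\qquad w=(4ab+1)^d.$$
We may assume $w\le s$. We split a perturbation $\mathbf h$ into an interior part, controlled by the nodes, and a boundary part, controlled by the randomness of $\mathbf c$.

### A.1. The splitting

Define
$$\Pi(\boldsymbol z)=\prod_{i=1}^d\big(1-(z^i)^{2a}\big)^b,\qquad\Omega=\Big\{\boldsymbol z:\ 1-(z^i)^2\ge\frac1{2a}\ \text{ for all }i\Big\}.$$
Then $0\le\Pi\le1$. Since $1-x^{2a}\le a(1-x^2)$, we have $\Pi\le2^{-b}$ outside $\Omega$.

Let $\mathbf B$ be the matrix of multiplication by $1-\Pi$:
$$B_{nm}=\int(1-\Pi)\Phi_n\Phi_m\,d\rho,\qquad n,m\in\mathbb N_0^d.$$
By orthogonality, $B_{nm}=0$ unless $\max_i|n_i-m_i|\le2ab$. Each column of $\mathbf I-\mathbf B$ therefore has at most $w$ nonzero entries, all of modulus at most one. Hence
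$$\|\mathbf h-\mathbf B\mathbf h\|_q^q\le w\|\mathbf h\|_q^q.\tag{A.1}$$
Also $(1-\Pi)^2\le1-\Pi\le b\sum_i(z^i)^{2a}$. Parseval's identity and (3.3) give
$$\sum_mB_{nm}^2=\int(1-\Pi)^2\Phi_n^2\,d\rho\le Cb\int_{-1}^1\frac{x^{2a}\,dx}{\sqrt{1-x^2}}\le\frac{Cb}{\sqrt a}=:\beta.\tag{A.2}$$

### A.2. The interior part

**Lemma A.1.** *With probability at least $1-s^{-2}$ over the nodes, every $\mathbf h\in\mathbb R^N$ satisfies*
$$\|(\mathbf h-\mathbf B\mathbf h)_S\|_q^q\le\eta\|\mathbf h\|_q^q+2s^{1-q/2}M^{-q/2}\|\mathbf A\mathbf h\|_2^q.$$

*Proof.* Let $F=\sum h_n\Phi_n$. Then $\mathbf g=\mathbf h-\mathbf B\mathbf h$ is the coefficient vector of $\Pi F$. It is supported in a fixed set $\Lambda'$ of at most $wN$ indices.

Apply Lemma 3.2 with
$$Y=1_\Omega(\boldsymbol z)\big(\Phi_n(\boldsymbol z)\big)_{n\in\Lambda'},\qquad K^2=Ca^{d(\alpha+1/2)},\qquad k=s(w/\eta)^2.$$
The bound on $Y$ follows from (3.3). The quantity $K^2k$ is at most $Cs$ times a power of $\log s$ whose exponent depends only on $d,\alpha,q$. For a suitable $\kappa$, the lemma therefore applies with failure probability at most $s^{-2}$.

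Suppose first that $\|\mathbf g\|_1>\sqrt k\|\mathbf g\|_2$. By (3.1), $\|\mathbf g\|_2^q\le k^{q/2-1}\|\mathbf g\|_q^q$. Using (A.1), we obtain
$$\|\mathbf g_S\|_q^q\le(s/k)^{1-q/2}w\|\mathbf h\|_q^q=(\eta/w)^{2-q}w\|\mathbf h\|_q^q\le\eta\|\mathbf h\|_q^q.$$

Otherwise, Lemma 3.2 applies to $\mathbf g$ and gives
$$\|\mathbf g\|_2^2=\int_\Omega\Pi^2F^2\,d\rho+\int_{\Omega^c}\Pi^2F^2\,d\rho\le\frac{\|\mathbf A\mathbf h\|_2^2}M+\frac12\|\mathbf g\|_2^2+4^{-b}\|\mathbf h\|_2^2.$$
It follows that
$$\|\mathbf g_S\|_q^q\le2s^{1-q/2}\big(M^{-q/2}\|\mathbf A\mathbf h\|_2^q+2^{-bq}\|\mathbf h\|_q^q\big).$$
Since $2^{-bq}\le s^{-2}$, the claim holds for large $s$. □

### A.3. The boundary part

**Lemma A.2.** *With probability at least $1-s^{-2}$ over $\mathbf c$, the following holds for every $\mathbf h\in\mathbb R^N$. If $\mathbf u=(\mathbf B\mathbf h)_S$ and $H=\|\mathbf u\|_q^q+\|\mathbf h\|_q^q$, then*
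$$\sum_{n\in S}\psi(c_n,u_n)\ge\gamma\|\mathbf u\|_q^q-7\eta H.$$

*Proof.* **Step 1: a small family of test sets.** Let $S^*$ be the set of $m$ such that $B_{nm}\ne0$ for some $n\in S$. Then $\#S^*\le sw\le s^2$. For $j\ge0$, let $\mathcal F_j$ consist of the sets
$$\{n\in S:\ (\mathbf B\mathbf v)_n>1\},\qquad\operatorname{supp}\mathbf v\subset S^*,\quad\|\mathbf v\|_0\le j.$$
There are at most $(s^2+1)^j$ possible supports. Shrinking $\mathbf v$ slightly leaves the set unchanged and removes all equalities $(\mathbf B\mathbf v)_n=1$. For a fixed support, the set is thus determined by a cell of an arrangement of at most $s$ hyperplanes in dimension at most $j$. There are at most $(s+1)^j$ such cells, so
$$\#\mathcal F_j\le s^{4j}.$$

For $E\subset S$, define
$$D(E)=\sup_{x\in\mathbb R}\Big|\sum_{n\in E}\big(1_{\{c_n\le x\}}-\mathbb P(c_n\le x)\big)\Big|.$$
Consider the points where $x\mapsto\sum_{n\in E}\mathbb P(c_n\le x)$ first reaches or exceeds $1,2,\dots,\#E-1$. By monotonicity, $D(E)$ is at most one plus the largest deviation at these points and at their left limits. For nonempty $E$, Hoeffding's inequality therefore gives
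$$\mathbb P\big(D(E)>1+y\big)\le4s\exp(-2y^2/\#E).$$
Take $y=2\sqrt{j\,\#E\log s}$ and sum over $j\ge1$ and $E\in\mathcal F_j$. The total is at most $\sum_{j\ge1}4s^{1-4j}\le s^{-2}$. Outside an event of this probability,
$$D(E)\le3\sqrt{j\,\#E\log s}\qquad\text{for all }j\ge0,\ E\in\mathcal F_j.\tag{A.3}$$
Here the case $j=0$ is trivial, because $\mathcal F_0=\{\emptyset\}$. Assume (A.3) from now on.

Integration by parts and (3.2) show that, for all $E\subset S$ and all real $t$,
$$\Big|\sum_{n\in E}\big(\psi(c_n,t)-\mathbb E\psi(c_n,t)\big)\Big|\le4|t|^qD(E).\tag{A.4}$$

**Step 2: approximation of the level sets of $\mathbf u$.** Fix $\mathbf h\ne0$, and define $\sigma\in(0,1)$ by $(3\sigma)^q=\eta$. We claim that for every $t>0$ there is $E\subset S$ with
$$\{n:u_n>(1+\sigma)t\}\subset E\subset\{n:u_n>t\},\qquad t^qD(E)\le\frac{CH}{\log^2s}.\tag{A.5}$$

Put $\Delta=\sigma t/(2\sqrt{\beta\log s})$. Independently for each $m\in S^*$, round $h_m$ at random to an adjacent point $v_m$ of $\Delta\mathbb Z$, so that $\mathbb Ev_m=h_m$. Set $v_m=0$ elsewhere. Then
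$$\mathbb P(v_m\ne0)=\min\{1,|h_m|/\Delta\}\le|h_m|^q/\Delta^q.$$
By Markov's inequality, $\|\mathbf v\|_0\le2H/\Delta^q$ with probability at least $1/2$. By Hoeffding's inequality and (A.2), each $n\in S$ satisfies
$$\mathbb P\big(|(\mathbf B\mathbf v)_n-u_n|>\sigma t/2\big)\le2\exp\Big(-\frac{\sigma^2t^2}{2\beta\Delta^2}\Big)=2s^{-2}.$$
Hence some $\mathbf v$ has at most $2H/\Delta^q$ nonzero entries and satisfies $|(\mathbf B\mathbf v)_n-u_n|\le\sigma t/2$ throughout $S$.

The set $E=\{n\in S:(\mathbf B\mathbf v)_n>(1+\sigma/2)t\}$ satisfies the inclusions in (A.5). It belongs to $\mathcal F_j$ with $j\le2H/\Delta^q$, and $\#E\le H/t^q$. By (A.3),
$$t^qD(E)\le3H\sqrt{2\log s}\,(t/\Delta)^{q/2}\le CH\sqrt{\log s}\,(\beta\log s)^{q/4}.$$
Since $\beta\log s\le C(\log s)^{2-12/q}$, the right side is at most $CH(\log s)^{(1+q)/2-3}$. This proves (A.5). The same argument applies to $-\mathbf u$.

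**Step 3: summation over the levels.** Let
$$t_i=(1+\sigma)^i(\eta H/s)^{1/q},\qquad i\ge0,$$
and let $I$ be the first index with $t_I\ge H^{1/q}$. Then $I\le C\log s$. For $0\le i\le I$, Step 2 provides sets $E_i^\pm$ with
$$\{\pm u_n>t_{i+1}\}\subset E_i^\pm\subset\{\pm u_n>t_i\},\qquad t_i^qD(E_i^\pm)\le CH/\log^2s.$$
For each sign these sets decrease with $i$. Moreover, $E_I^\pm=\emptyset$ and $E_0^+\cap E_0^-=\emptyset$.

Define $\tilde u_n=\pm t_i$ on $E_i^\pm\setminus E_{i+1}^\pm$ for $0\le i<I$, and $\tilde u_n=0$ elsewhere. On $E_0^+\cup E_0^-$ we have $|u_n-\tilde u_n|\le3\sigma|u_n|$. On the rest of $S$ we have $|u_n|\le2t_0$. Therefore
$$\|\mathbf u-\tilde{\mathbf u}\|_q^q\le3\eta H.\tag{A.6}$$

Apply (A.4) to $E_i^\pm$ and to $E_{i+1}^\pm$, both with $t=\pm t_i$, and subtract. Since $\mathbb E\psi(c_n,t)\ge\gamma|t|^q$ for every $t$,
$$\begin{aligned}\sum_{n\in S}\psi(c_n,\tilde u_n)&\ge\gamma\|\tilde{\mathbf u}\|_q^q-4\sum_\pm\sum_{i<I}t_i^q\big(D(E_i^\pm)+D(E_{i+1}^\pm)\big)\\&\ge\gamma\|\tilde{\mathbf u}\|_q^q-\frac{CH}{\log s}\ \ge\ \gamma\|\tilde{\mathbf u}\|_q^q-\eta H.\end{aligned}$$
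By (3.2) and (A.6), replacing $\tilde{\mathbf u}$ with $\mathbf u$ changes each side by at most $3\eta H$. □

### A.4. Completion of the proof

Both lemmas hold with probability at least $1-1/s$. Given $\mathbf h$, put $G=\|(\mathbf h-\mathbf B\mathbf h)_S\|_q^q$. Then
$$\|\mathbf u\|_q^q\ge\|\mathbf h_S\|_q^q-G,\qquad H\le2\|\mathbf h\|_q^q+G.$$
By (3.2) and Lemma A.2,
$$\begin{aligned}\|\mathbf c+\mathbf h\|_q^q-\|\mathbf c\|_q^q&=\sum_{n\in S}\psi(c_n,h_n)+\|\mathbf h_{S^c}\|_q^q\\&\ge\gamma\|\mathbf u\|_q^q-7\eta H-G+\|\mathbf h_{S^c}\|_q^q\\&\ge(\gamma-14\eta)\|\mathbf h\|_q^q-3G.\end{aligned}$$
Lemma A.1 and $17\eta=\gamma/2$ now give (3.4).

Taking $\mathbf h\in\ker\mathbf A$ proves exact recovery. For (2.2), take $\mathbf h=\hat{\mathbf c}-\mathbf c$. The left side of (3.4) is then nonpositive and $\|\mathbf A\mathbf h\|_2\le2\varepsilon$, which gives the error bound. □

## Appendix B: Proof of Theorem 3.2

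Let $m=\lfloor L/d\rfloor$ and $Q=\{0,\dots,m\}^d\subset S$. Both $\#Q$ and $s$ are of order $L^d$. We show that, with probability tending to one, there is $\mathbf h\in\mathbb R^N$ with
$$\mathbf A\mathbf h=0,\qquad\|\mathbf h-\mathbf 1_Q\|_q^q=o(s).\tag{B.1}$$
In Sections B.1 and B.2, constants depend only on $d,\alpha,q$. Write $z^i=\cos\theta^i$ with $\theta^i\in[0,\pi]$, and set
$$b=\lceil\log^2L\rceil,\qquad r=\lfloor L/b\rfloor,\qquad\delta=2\pi/r,\qquad\omega=L/\sqrt b.$$

The normalized Fejér kernel
$$J_r(\theta)=\left(\frac{\sin(r\theta/2)}{r\sin(\theta/2)}\right)^2$$
is a convex combination of the functions $\cos j\theta$, $0\le j<r$. It satisfies $0\le J_r\le1=J_r(0)$, and
$$1-J_r(\theta)\le r^2(1-\cos\theta),\qquad J_r(\theta)\le\tfrac14\quad\text{for }\ 2\pi/r\le|\theta|\le\pi.\tag{B.2}$$

### B.1. A polynomial with flat coefficients concentrated at a corner

Put $v_n=\min\{1,n/\omega,(m-n)/\omega\}$ for $0\le n\le m$, and $v_n=0$ for $n>m$. Let $u=\sum v_n\phi_n$. Since $v_0=0$ and $v_n\ge0$, Lemma 3.1 gives
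$$\begin{aligned}\int(1-x)u^2\,d\rho&=\sum_nv_n^2-2\sum_{n\ge1}a_nv_{n-1}v_n\\&\le\frac12\sum_{n\ge1}(v_n-v_{n-1})^2+\alpha^2\sum_{n\ge1}\min\{\omega^{-2},n^{-2}\}\le\frac C\omega.\end{aligned}$$

Define a polynomial $\chi$ of degree at most $L$ by $\chi(\cos\theta)=J_r(\theta)^b$. By (B.2), $(1-\chi)^2\le1-\chi\le br^2(1-x)$. Hence
$$\|u-\chi u\|_{L^2(\rho)}^2\le Cbr^2/\omega\le CL/\sqrt b.$$
Also $\|\mathbf v-\mathbf 1_{\{0,\dots,m\}}\|_2^2\le2\omega+2$. Thus the coefficient vector of $\chi u$ is within squared distance $CL/\sqrt b$ of $\mathbf 1_{\{0,\dots,m\}}$, and its norm is at most $\sqrt{m+1}$.

Let $\mathbf y$ be the coefficient vector of
$$F(\boldsymbol z)=\prod_{i=1}^d\chi(z^i)u(z^i).$$
Replacing one tensor factor at a time gives $\|\mathbf y-\mathbf 1_Q\|_2^2\le CL^d/\sqrt b$. Both vectors are supported in $\{0,\dots,2L\}^d$, so (3.1) yields
$$\|\mathbf y-\mathbf 1_Q\|_q^q\le CL^db^{-q/4}=o(s).\tag{B.3}$$

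### B.2. Correction to an exact null vector

Let $\Gamma_\delta=\{\boldsymbol z:\theta^i\le\delta\text{ for all }i\}$. Each angle has density proportional to $\sin^{2\alpha+1}\theta$. By (3.5), the probability that $\Gamma_{2\delta}$ contains a node is at most
$$CM\delta^{(2\alpha+2)d}\le C(\log L)^{-d}.$$

Put $R=\max\{r,\lceil M^{1/d}\rceil\}$ and $\nu=\lceil\log L\rceil$. Divide $[0,\pi]^d$ into $R^d$ cubes of side $\pi/R$. Each has probability at most $C/M$. The probability that some cube contains at least $\nu$ nodes is therefore at most $R^dC^\nu/\nu!$. This tends to zero because $R\le L^C$. Assume that neither of these two events occurs.

Color the cubes by their index vectors modulo $3$, and number the nodes within each cube. Grouping nodes by color and number gives at most $3^d\nu$ classes. Within a class, the angle vectors are at least $2\pi/R$ apart in the maximum norm.

For each node define
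$$K_j(\boldsymbol z)=\prod_{i=1}^d\Big[J_R(\theta^i-\theta_j^i)^b+J_R(\theta^i+\theta_j^i)^b\Big].$$
Each factor is an even trigonometric polynomial in $\theta^i$. Thus $K_j$ is a polynomial in $\boldsymbol z$ of total degree at most $dRb$, with $0\le K_j\le2^d$ and $K_j(\boldsymbol z_j)\ge1$. For $\theta,\theta'\in[0,\pi]$, the distance from $\theta+\theta'$ to $2\pi\mathbb Z$ is at least $|\theta-\theta'|$. So (B.2), with $R$ in place of $r$, gives
$$K_j(\boldsymbol z)\le2^d4^{-b}\qquad\text{if}\quad\max_i|\theta^i-\theta_j^i|\ge2\pi/R.\tag{B.4}$$
Set $\zeta=2^dM4^{-b}$. This tends to zero faster than any power of $1/L$.

Fix a class $\mathcal J$. The matrix $(K_j(\boldsymbol z_{j'}))_{j',j\in\mathcal J}$ has diagonal entries at least one and off-diagonal row sums at most $\zeta\le1/2$. Hence there are coefficients $|\lambda_j|\le2$ such that
$$V_{\mathcal J}=1-\sum_{j\in\mathcal J}\lambda_jK_j$$
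vanishes at all nodes of $\mathcal J$.

At most $2^d$ nodes of $\mathcal J$ lie at angular distance less than $2\pi/R$ from any given point. By (B.4), it follows that $|V_{\mathcal J}|\le4^{d+1}$ on $[-1,1]^d$. Every node is at angular distance at least $\delta\ge2\pi/R$ from $\Gamma_\delta$, so $|V_{\mathcal J}-1|\le2\zeta$ on $\Gamma_\delta$.

The product $V=\prod_{\mathcal J}V_{\mathcal J}$ vanishes at every node and satisfies
$$|V|\le L^C\ \text{ on }[-1,1]^d,\qquad|V-1|\le C\nu\zeta\ \text{ on }\Gamma_\delta.$$
Outside $\Gamma_\delta$ we have $\prod_i\chi(z^i)\le4^{-b}$. Consequently,
$$\|F(V-1)\|_{L^2(\rho)}\le\|u\|_{L^2(\rho)}^d\,\Big\|(V-1)\prod_i\chi(z^i)\Big\|_\infty\le L^C4^{-b}.\tag{B.5}$$

The total degree of $FV$ is at most
$$2dL+3^d\nu\,dRb\le C\big(L\log L+M^{1/d}\log^3L\big).$$
By (3.5) and $N\le(P+1)^d$, we have $M^{1/d}\le(P+1)/\log^5L$. Since $P\ge L\log^2L$, the degree is at most $P$ for large $L$. The coefficient vector $\mathbf h$ of $FV$ therefore belongs to $\ker\mathbf A$.

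The degree is also at most $L^C$, because $M\le s^{2\alpha+2}$. Thus $\mathbf h-\mathbf y$ has at most $L^C$ nonzero entries. Now (3.1) and (B.5) give $\|\mathbf h-\mathbf y\|_q^q=o(1)$. Together with (B.3), this proves (B.1).

### B.3. Completion of the proof

Since $\gamma_q(X)<0$, there are $t\ne0$ and $\mu>0$ with $\mathbb E\psi(X,t)=-2\mu$. By (B.1) and the law of large numbers, with probability tending to one,
$$\|\mathbf c+t\mathbf h\|_q^q\le\|\mathbf c\|_q^q+\sum_{\boldsymbol n\in Q}\psi(c_{\boldsymbol n},t)+o(s)\le\|\mathbf c\|_q^q-\mu\,\#Q.$$
The vector $\mathbf c+t\mathbf h$ is feasible for (2.1) and for (2.2). Any minimizer $\hat{\mathbf c}$ therefore satisfies
$$\mu\,\#Q\le\|\mathbf c\|_q^q-\|\hat{\mathbf c}\|_q^q\le\|(\hat{\mathbf c}-\mathbf c)_S\|_q^q\le s^{1-q/2}\|\hat{\mathbf c}-\mathbf c\|_2^q.$$
Since $\#Q\ge s/(2d)^d$, the theorem follows. □

## Appendix C: Proof of Theorem 3.3

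If $M\ge N$, an $N\times N$ minor of $\mathbf A$ is a nonzero polynomial in the nodes. So $\mathbf A$ is almost surely injective, and the claim holds.

Otherwise, put
$$W(\boldsymbol z)=\prod_i\big(1-(z^i)^2\big)^{1/2},\qquad\tau=\frac1{s(\log s)^{d+1}},\qquad\sigma=\frac1{\log s}.$$
Constants now depend only on $d$ and $\alpha$. We have $d\rho=CW^{2\alpha}d\boldsymbol z$, and (3.3) gives $|\Phi_{\boldsymbol n}\Phi_{\boldsymbol m}|\le CW^{-2\alpha-1}$. Also $\int W^{-2+\sigma}d\boldsymbol z\le C\log^ds$ and $\tau^{-\sigma}\le C$.

The variable $Z=1_{\{W\ge\tau\}}\Phi_{\boldsymbol n}\Phi_{\boldsymbol m}$ therefore satisfies
$$|\mathbb EZ-\delta_{\boldsymbol n\boldsymbol m}|\le C\int_{W<\tau}W^{-1}d\boldsymbol z\le C\tau^{1-\sigma}\log^ds\le\frac1{8s}$$
for large $s$. In the same way,
$$\mathbb EZ^2\le C\int_{W\ge\tau}W^{-2\alpha-2}d\boldsymbol z\le C\tau^{-2\alpha}\log^ds,\qquad|Z|\le C\tau^{-2\alpha-1}.$$

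Let $\mathbf G$ be the matrix with entries
$$G_{\boldsymbol n\boldsymbol m}=\frac1M\sum_{j:\,W(\boldsymbol z_j)\ge\tau}\Phi_{\boldsymbol n}(\boldsymbol z_j)\Phi_{\boldsymbol m}(\boldsymbol z_j).$$
Apply Bernstein's inequality and a union bound over its $N^2$ entries. With probability at least $1-1/s$, all entries of $\mathbf G-\mathbf I$ have modulus at most $1/(4s)$, provided that
$$M\ge C\big(s^2\tau^{-2\alpha}\log^ds+s\tau^{-2\alpha-1}\big)\log N.$$
This condition holds for a suitable $\kappa'$.

If $\mathbf A\mathbf h=0$, then $\mathbf G\mathbf h=0$, and so
$$\|\mathbf h\|_\infty\le\frac{\|\mathbf h\|_1}{4s}\le\frac{\|\mathbf h\|_\infty^{1-q}\|\mathbf h\|_q^q}{4s}.$$
Hence $\|\mathbf h_E\|_q^q\le\frac14\|\mathbf h\|_q^q$ whenever $\#E\le s$. Every $s$-sparse $\mathbf c$ then satisfies
$$\|\mathbf c+\mathbf h\|_q^q\ge\|\mathbf c\|_q^q+\tfrac12\|\mathbf h\|_q^q,$$
which proves the theorem. □
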